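\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Cube-Root Law for Adaptive Target Acquisition over a Wide
Region with Measurement Dependent Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
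\maketitle

\begin{abstract}
A target is hidden uniformly at random among $B/\delta$ locations of width
$\delta$. Each measurement probes a set of locations and returns the indicator
of the target's presence plus Gaussian noise, whose variance is $\sigma^2$
times the probed width. We ask how much is lost because such measurements are
discrete in time and on-off in space. For fixed $\delta$, $\sigma^2$ and error
probability $\epsilon\in(0,1)$, and for $B\to\infty$, the minimum expected
number of adaptive measurements is shown to be
$(1-\epsilon)\big(2B\sigma^2+\kappa\,(B\sigma^2)^{1/3}\big)+o(B^{1/3})$.
Here $\kappa$ is a positive universal constant, given by a one-dimensional
variational problem. The linear term is familiar from continuous-time scanning.
The cube-root term is the price of the measurement model, and it vanishes if
locations may also be probed with weight $-1$. In the same regime, sorted
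Posterior Matching is shown to take $4B\sigma^2+o(B)$ measurements on average.
It therefore loses a factor $2/(1-\epsilon)$, or $3$~dB at small error
probability.
\end{abstract}

\section{Introduction}

An agent must find which of $M=B/\delta$ locations holds a target $W$. At time
$n$ it selects a set $S_n$ of locations and observes
\begin{equation}\label{eq:model}
Y_n=\one\{W\in S_n\}+\sqrt{|S_n|\delta\sigma^2}\,Z_n,\qquad n=1,2,\ldots,\tau,
\end{equation}
where the $Z_n$ are independent standard Gaussians. Lalitha, Ronquillo and
Javidi~\cite{LRJ} related this model to channel coding with state and feedback.
They found that adaptivity matters most when the width $B$ grows and the
resolution $\delta$ stays fixed.

In~\eqref{eq:model} the set $S_n$ has two roles. It decides where the agent
looks, and it decides how precise the look is. Since a measurement cannot be
shortened, the only way to take a faint look at one location is to pool it with
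many others. This paper determines what that restriction costs when $B$ is
large.

\subsection{Our Contributions}

Let $N=B\sigma^2$ be the noise variance of the whole region. All results are
for a uniformly distributed target, with $\delta$, $\sigma^2$ and the error
probability $\epsilon$ fixed and $B\to\infty$.

Theorem~\ref{thm:main} shows that the best adaptive strategy takes
$(1-\epsilon)(2N+\kappa N^{1/3})+o(N^{1/3})$ measurements on average. The
converse and the achievability part meet at the same constant $\kappa$. Both
start from an identity for the geometric mean of the posterior, which splits
the excess search time into a cost for an uneven posterior and a cost for large
probed sets. Small sets make the posterior uneven, so the two costs compete.
The optimal strategy holds almost all log-likelihoods within a distance of
order $N^{-1/3}$ of a falling level. Its probed sets have size of order
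$N^{2/3}$ near that level, and are smaller above it.

Theorem~\ref{thm:sort} finds the first-order search time of sorted Posterior
Matching (sort PM), the feedback code used in~\cite{LRJ}. It is $4N$. The
proof shows that about $2N$ measurements miss the target, whichever posterior
mass in $(0,\frac12]$ the rule aims to probe. Sort PM misses half of the time.

Theorem~\ref{thm:signed} shows that with measurement weights in $\{-1,0,1\}$
the optimum is $2(1-\epsilon)N+o(N^{1/3})$.

\subsection{Applications and Earlier Work}

The regime $B\to\infty$ is motivated in~\cite{LRJ} by the search for a subband
in a wide spectrum, where the noise of every probed subband folds into the
observation. In that setting our results give the shortest mean sensing time,
and they quantify the benefit of a front end that can invert the sign of a
subband.

Most work on measurement dependent noise treats the other regime, where $B$ is
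fixed and $\delta\to0$. Kaspi et al.~\cite{KSJ} found the adaptive and
non-adaptive rates there. Chiu and Javidi~\cite{CJ16,CJ21} introduced sort PM
and proved that it attains the optimal rate and reliability under Bernoulli
noise. Zhou and Hero~\cite{ZH} obtained second-order terms for non-adaptive
search. These analyses rely on the information per measurement being bounded
below, which fails as $B\to\infty$.

After normalization, \eqref{eq:model} is adaptive sensing of a one-sparse
vector. For fixed-length strategies, the lower bounds
of~\cite{ACD,DA,Castro} and the bisection method of~\cite{DA}, as refined
in~\cite{MN}, determine the required budget up to a constant factor.

The closest work is on continuous-time scanning, where one of $M$ Brownian
motions has a drift and the observer may switch among them
instantly~\cite{PR,Zig,ERZ}. The recent preprint~\cite{FTL} solves that problem
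for the uniform prior. It also shows that arbitrary unit-norm linear
measurements shorten the optimal mean time only by the factor $(M-1)/M$. A
strategy for~\eqref{eq:model} is a continuous-time strategy that holds each
measurement vector for one unit of time. We therefore claim no novelty for the
leading term $2(1-\epsilon)N$ as a lower bound. Our converse is larger by the
cube-root term, and we show that it is attained.

We borrow several ideas. Searching the locations that lie above a falling level
goes back to Koopman~\cite{Koopman}, and the mean duration of his search plan
suggested the potential used for Theorem~\ref{thm:sort}. The reduction of a
small-cost tracking problem to an average-cost control problem appears in Cai
et al.~\cite{CRT}. Impulse control with random effects was studied by
Korn~\cite{Korn}. Running a one-particle policy on a large population is
familiar from restless bandits~\cite{WW}, and our mixing estimate is the usual
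drift and minorization argument~\cite{MT}. The proofs below use only textbook
results.

\medskip
\noindent\underline{Notations:} Logarithms are natural. For a vector $x$
indexed by the locations, $\av{x}=\frac1M\sum_ix(i)$, and functions act on
vectors coordinatewise. We write $y^{\pm}=\max\{\pm y,0\}$ and
$c(x)=e^x-1-x$. The variable $Z$ is standard Gaussian. The letter $C$ denotes
constants that do not depend on $N$, and $\Ot(\cdot)$ hides a fixed power of
$\log N$.

\section{Problem Setup}

\subsection{Problem Formulation}

Put $v=\delta\sigma^2$, so that $N=Mv$. The target $W$ is uniform on
$\{1,\ldots,M\}$. Let $\cF_n$ be generated by $Y_1,\ldots,Y_n$ and the agent's
private randomness. A strategy consists of nonempty $\cF_{n-1}$-measurable sets
$S_n$, a stopping time $\tau\ge0$, and an $\cF_\tau$-measurable estimate
$\hat W$.

\begin{definition}[Optimal Search Time]
A strategy is \emph{$\epsilon$-reliable} if $\PP(\hat W\ne W)\le\epsilon$. The
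infimum of $\E[\tau]$ over such strategies is denoted by $T_\epsilon(B)$.
\end{definition}

The probed fraction and the precision of the $n$-th measurement are
\begin{equation}\label{eq:qh}
q_n=\frac{|S_n|}{M},\qquad h_n=\frac1{v|S_n|},\qquad\text{so that}\quad
q_nh_n=\frac1N .
\end{equation}
Let $\xi_n=h_n(Y_n-\frac12)$ and
$\ell_n(i)=\sum_{m\le n}\xi_m\one\{i\in S_m\}$. Then $\ell_n(i)$ is the
log-likelihood ratio of $\{W=i\}$ against the law $\PP_0$ under which there is
no target. The posterior is $\rho_n(i)=e^{\ell_n(i)}/\sum_je^{\ell_n(j)}$.

\subsection{Sorted Search Strategies}

\begin{definition}[Sort PM with Mass $\beta$]
Let $\beta\in(0,\frac12]$. At each step, probe the $k$ most likely locations,
where $k\ge1$ makes their total posterior probability closest to $\beta$. Ties
are broken arbitrarily. Stop at
$\tau_\beta=\min\{n:\max_i\rho_n(i)\ge1-\epsilon\}$ and declare the most likely
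location.
\end{definition}

The strategy of~\cite{CJ16,LRJ} is the case $\beta=\frac12$.

\section{Preliminaries: Search as a Tracking Problem}

Center the log-likelihoods by setting $x_n=\ell_n-\av{\ell_n}$, and let
\[
G_n=M\Big(\prod_i\rho_n(i)\Big)^{1/M}=\frac1{\av{e^{x_n}}}
=\frac1{1+\av{c(x_n)}},\qquad
d_n=\exp\Big(-\sum_{m\le n}\frac{1-q_m}{2N}\Big).
\]
Let $\QQ$ be the law under which the target's signal is spread evenly over the
region. That is, under $\QQ$ the observation $Y_n$ is $\mathcal N(q_n,1/h_n)$
given $\cF_{n-1}$.

\begin{proposition}\label{prop:id}
On $\cF_n$ we have $d\PP/d\QQ=d_n/G_n$. For a bounded stopping time $\tau$,
define the \emph{excess}
\begin{equation}\label{eq:excess}
\cE(\tau)=\E\sum_{n<\tau}\big(1-G_n+G_nq_{n+1}\big)
=\E_\QQ\sum_{n<\tau}d_n\big(\av{c(x_n)}+q_{n+1}\big).
\end{equation}
Then $\E_\QQ\sum_{n<\tau}d_n\ge2N(1-\E[G_\tau])$, and
\begin{equation}\label{eq:id}
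0\le\E[\tau]-2N\big(1-\E[G_\tau]\big)-\cE(\tau)\le\frac{\E[\tau]}{4N}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:id}. Both terms of the excess are averages
over locations, which suggests the following heuristic. An unprobed location
drifts upward relative to $\av{\ell_n}$, and it pays about $x^2/2$ per step. A
probe moves it by a Gaussian amount, and it pays $1$. Keeping the locations
within a distance $a$ of their mean costs order $Na^2$ in the first way. It
requires order $1/a$ probes of each location. The two costs balance at
$a=N^{-1/3}$.

On that scale, a point $y$ moves right at unit speed and pays $y^2$ per unit
time. For a fee of $1$, a controller may add to it a centered Gaussian of any
variance. We define our constant by the dynamic programming inequalities of
this problem.

\begin{definition}[The Constant $\kappa$]\label{def:kappa}
Call $\lambda>0$ \emph{admissible} if there is a locally Lipschitz
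$u:\mathbb R\to\mathbb R$, constant on some right half-line, such that
\begin{align}
u'(y)&\ge\lambda-y^2&&\text{for almost all $y$, with equality for $y<0$},
\label{eq:adm1}\\
u(y)&\le1+\E[u(y+sZ)]&&\text{for all $y\in\mathbb R$ and $s>0$}.
\label{eq:adm2}
\end{align}
Let $\kappa$ be the supremum of the admissible numbers.
\end{definition}

\begin{proposition}\label{prop:kappa}
$(3/2)^{2/3}\le\kappa<\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:kappa}. Throughout,
$g(y)=\lambda y-y^3/3$ for the value of $\lambda$ under discussion.

\section{Main Results}

\begin{theorem}\label{thm:main}
Fix $\delta,\sigma^2>0$ and $\epsilon\in(0,1)$. As $B\to\infty$,
\[
T_\epsilon(B)=(1-\epsilon)\Big(2B\sigma^2+\kappa\,(B\sigma^2)^{1/3}\Big)
+o(B^{1/3}).
\]
\end{theorem}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:conv} and~\ref{lem:ach}
below. Neither of its two terms depends on the resolution $\delta$.

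\begin{theorem}\label{thm:sort}
Fix $\delta,\sigma^2>0$, $\epsilon\in(0,1)$ and $\beta\in(0,\frac12]$. As
$B\to\infty$,
\[
\E[\tau_\beta]=\frac{2B\sigma^2}{1-\beta}+o(B).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sort}. The two theorems give the following
comparison.

\begin{corollary}\label{cor:ratio}
For fixed $\delta$, $\sigma^2$ and $\epsilon\in(0,1)$,
\[
\lim_{B\to\infty}\frac{T_\epsilon(B)}{B/\delta}=2(1-\epsilon)\delta\sigma^2,
\qquad
\lim_{B\to\infty}\frac{\E[\tau_{1/2}]}{T_\epsilon(B)}=\frac2{1-\epsilon}.
\]
\end{corollary}

\begin{remark}
The last display of Corollary~2 in the December 2017 arXiv version
of~\cite{LRJ} states that the first limit is zero. That display needs the
normalization $\frac B\delta\log\frac B\delta$ used in the two displays before
it. The conclusion of~\cite{LRJ} on the order of the adaptivity gain is not
affected.
\end{remark}

\begin{remark}
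Probing half of the posterior mass maximizes the information in a measurement
when the noise variance is given. Theorem~\ref{thm:sort} shows that it is the
wrong choice for a wide region. Aiming at mass $0.1$ instead reduces the leading
term from $4N$ to $\frac{20}9N$, with no other change to the algorithm.
\end{remark}

\subsection{Converse: All Adaptive Search Strategies}

\begin{lemma}\label{lem:conv}
For every $\lambda<\kappa$ and all large $N$,
$T_\epsilon(B)\ge(1-\epsilon)(2N+\lambda N^{1/3})$.
\end{lemma}

The proof is in Appendix~\ref{app:conv}. It averages a function $u$ from
Definition~\ref{def:kappa} over the rescaled log-likelihoods. Every measurement
must either raise this average or add to the excess. The average can be large
at the stopping time only at the expense of the error probability.

\subsection{Achievability: A Pooling Search Strategy}\label{sec:ach}

A number that is not admissible yields a rule for controlling one location.
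The rule leaves the location alone on a set $I_0$, and gives it a Gaussian step
of size $s_j$ on a set $I_j$.

\begin{lemma}\label{lem:policy}
Let $\lambda>\kappa$. There is a constant $C_\lambda$ such that, for every
$R\ge\max\{2,\sqrt\lambda\}$, there are a continuous function $u$ and numbers
$\mu,s_1,\ldots,s_J>0$ with the following properties.
\begin{enumerate}
\item[(a)] $u=g$ on $(-\infty,0]$, $u$ is constant on $[2R,\infty)$, and
$|u|\le C_\lambda R^{1/5}$ on $[0,\infty)$.
\item[(b)] For every small enough $\eta\in(0,\frac12]$, there is a Borel
partition $I_0,\ldots,I_J$ of $(-\infty,R)$, with $I_0\supset(-\infty,-1)$,
such that
\begin{align}
u(y+\eta)-u(y)&=g(y+\eta)-g(y),&&y\in I_0,\label{eq:wait}\\
1+\E[u(y+s_jZ)]&\le u(y)-\mu/2,&&y\in I_j,\ j\ge1.\label{eq:kick}
\end{align}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:policy}. Fix $\lambda$, $R$ and $\eta$ as in
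the lemma, and put $a=N^{-1/3}$. The strategy has two stages.

\subsubsection{First Stage (Pooling by Height)}
The stage consists of rounds $r=1,\ldots,\lceil\log N/(a\eta)\rceil$. In round
$r$, the \emph{height} of location $i$ is
\[
y(i)=\ell(i)/a+r\eta,
\]
where $\ell(i)$ is its current log-likelihood ratio. Thus all heights rise by
$\eta$ between rounds. Let $R_m=2^mR$, and let $R_*$ be the term of this
sequence that lies in $[a^{-2/3},2a^{-2/3})$. The heights outside $I_0$ are
divided into classes, each with a step size $s$:
\begin{itemize}
\item the \emph{low} classes $I_j$, $1\le j\le J$, with $s=s_j$;
\item the \emph{dyadic} classes $[R_m,2R_m)$, $R\le R_m<R_*$, with
$s=R_m^{0.9}$;
\item the \emph{top} class $[R_*,\infty)$, with $s=R_*^{0.9}$.
\end{itemize}
The \emph{pool size} of a class is $k=2\lceil1/(2va^2s^2)\rceil$. For the top
class it is $k_*=\Theta(a^{-4/5})=\Theta(N^{4/15})$. A class is \emph{ready} if
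it contains at least $k$ locations.

While some class is ready, the agent takes the highest ready class, with the
low classes last and in a fixed order. It selects $k$ locations of that class
and \emph{serves} them. In a low or dyadic class, a service is one measurement
of the selected set. In the top class, a service is an \emph{inspection}: the
set is measured repeatedly until the sum of the resulting $\xi_n$ is negative.
The round ends when no class is ready.

The first stage stops, at time $\tau_1$, as soon as one of the following
occurs:
\begin{enumerate}
\item[(E1)] the sum in an inspection reaches $3\log N$;
\item[(E2)] the normalized observation $\zeta_n=\sqrt{h_n}\,Y_n$ has
$|\zeta_n|>\log N$;
\item[(E3)] the last round ends.
\end{enumerate}
After (E2) or (E3) the agent guesses.

\subsubsection{Second Stage (Individual Probing)}
Otherwise, the agent measures each of the $k_*$ inspected locations alone,
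$\lceil8v\log N\rceil$ times. It declares the one with the largest sample mean.

\begin{lemma}\label{lem:ach}
Let $\lambda'>\kappa$. The parameters $\lambda,R,\eta$ can be chosen so that,
for large $N$, this strategy has $\E[\tau]\le2N+\lambda'N^{1/3}$ and error
probability $O(N^{-11/15})$. Consequently,
$T_\epsilon(B)\le(1-\epsilon)(2N+\lambda'N^{1/3})+O(N^{4/15})$.
\end{lemma}

The proof is in Appendix~\ref{app:ach}.

\section{Extension to Signed Measurements}

The linear model behind~\eqref{eq:model} also makes sense for a nonzero vector
$\mathbf S_n\in\{-1,0,1\}^M$. The observation then has mean $\mathbf S_n(W)$ and
variance $v\|\mathbf S_n\|_2^2$. Let $T^{\pm}_\epsilon(B)$ be the optimal search
time with such vectors.

\begin{theorem}\label{thm:signed}
Fix $\delta,\sigma^2>0$ and $\epsilon\in(0,1)$. As $B\to\infty$,
$T^\pm_\epsilon(B)=2(1-\epsilon)B\sigma^2+o(B^{1/3})$. Hence
$T_\epsilon(B)-T^\pm_\epsilon(B)\sim(1-\epsilon)\kappa\,(B\sigma^2)^{1/3}$.
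\end{theorem}

The proof is in Appendix~\ref{app:signed}. A pool with balanced signs does not
pay the term $q_{n+1}$ in~\eqref{eq:excess}, so larger pools become affordable.

\section{Conclusion and Future Work}

For a wide region and a fixed error probability, we determined the optimal
search time to second order and the search time of sort PM to first order. The
second-order term is caused by the restriction to on-off measurements.

The results are asymptotic, and we have not tested them numerically at moderate
$B$. We do not have a closed form for $\kappa$. It would also be natural to find
the corresponding expansion when the noise variance is a general power of
$|S_n|$, as proposed in~\cite{LRJ}. The relation~\eqref{eq:qh} fails there, so
a different potential is needed.

\appendices

\section{Proof of Proposition~\ref{prop:id}}\label{app:id}

On $\cF_n$ we have $d\PP/d\PP_0=\av{e^{\ell_n}}$. By~\eqref{eq:qh},
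\[
\log\frac{d\QQ}{d\PP_0}=\sum_{m\le n}h_m\Big(q_mY_m-\frac{q_m^2}2\Big)
=\av{\ell_n}+\sum_{m\le n}\frac{1-q_m}{2N}.
\]
Hence $d\PP/d\QQ=d_n/G_n$. This gives the second equality
in~\eqref{eq:excess}, and also
\[
\E[G_\tau]=\E_\QQ[d_\tau],\qquad
\E[\tau]-\cE(\tau)=\E_\QQ\sum_{n<\tau}d_n(1-q_{n+1}).
\]
Since $t-t^2/2\le1-e^{-t}\le t$ for $t\ge0$,
\[
0\le d_n(1-q_{n+1})-2N(d_n-d_{n+1})\le\frac{d_n}{4N}.
\]
Sum over $n<\tau$, and use
$\E_\QQ\sum_{n<\tau}d_n=\E\sum_{n<\tau}G_n\le\E[\tau]$. Both claims follow.
\qed

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

\begin{lemma}\label{lem:growth}
There is an absolute constant $C_0$ with the following property. Let
$\lambda>0$ and $K\ge1$. Let $u$ be continuous, equal to $g$ on $(-\infty,0]$
and bounded on $[0,\infty)$. Suppose that $u(y)\le K+\E[u(y+sZ)]$ for all
$y\ge0$ and $s>0$. Then $\lambda\le C_0K$, and $u(y)\le C_0K(1+y)^{1/5}$ for
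$y\ge0$.
\end{lemma}

\begin{proof}
Start from $y\ge0$ and iterate the step $y\mapsto y'=y+(1+y)^{0.9}Z$. Let $T$
be the first time the walk is negative, and let $-D$ be its position then.

Taylor expansion gives
$\E[(1+y')^{1/5};y'\ge0]-(1+y)^{1/5}\to-\frac2{25}$ as $y\to\infty$. On bounded
sets of $y\ge0$, the probability that $y'<0$ is bounded below. So, for a large
absolute constant $C_1$, the function
$\omega(y)=((1+y)^{1/5}+C_1)\one\{y\ge0\}$ satisfies
$\E[\omega(y')]\le\omega(y)-\frac1{20}$ for all $y\ge0$. Therefore
$\E[T]\le20\,\omega(y)$. Also
$\E[D^3]\le\E[T]\sup_{y\ge0}\E[((y')^-)^3]$, and this supremum is finite.

Optional stopping now gives
\[
u(y)\le K\,\E[T]+\E[g(-D)]=K\,\E[T]-\lambda\,\E[D]+\tfrac13\E[D^3].
\]
This proves the bound on $u$. At $y=0$ the left side is zero and $\E[D]$ is a
positive absolute constant, which proves the bound on $\lambda$.
\end{proof}

In Definition~\ref{def:kappa} we may assume $u(0)=0$. Lemma~\ref{lem:growth}
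then gives $\kappa\le C_0$.

For the lower bound, take $u(y)=g(\min\{y,\sqrt\lambda\})$ and
$b(y)=u(\max\{y,-\sqrt\lambda\})$. Then~\eqref{eq:adm1} holds and $u-b$ is
convex. The function $b$ is nondecreasing, with total increase
$\frac43\lambda^{3/2}$. Since $Z\ge0$ with probability $\frac12$, we get
$\E[u(y+sZ)]\ge u(y)-\frac23\lambda^{3/2}$. So $\lambda=(3/2)^{2/3}$ is
admissible. \qed

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

We first smooth the function of Definition~\ref{def:kappa} and remove its cubic
growth.

\begin{lemma}\label{lem:smooth}
Let $0<\lambda<\kappa$ and $\theta>0$. There are a number $L$ and a smooth
$u\ge0$, constant on a right half-line and affine and decreasing on a left
half-line, such that for all $y$ and all $s\ge0$,
\[
u'(y)+\min\{y^2,L^2\}\ge\lambda,\qquad u(y)\le1+\theta+\E[u(y+sZ)].
\]
\end{lemma}

\begin{proof}
Take an admissible $\lambda_0>\lambda$, with function $u_\infty$. Choose
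$L_0>\sqrt{\lambda_0}$ such that $u_\infty$ is constant on $[L_0,\infty)$. For
$L\ge L_0$, let $u_L$ equal $u_\infty$ on $[-L,\infty)$ and follow its tangent
line on $(-\infty,-L]$. Then $u_L'+\min\{y^2,L^2\}\ge\lambda_0$ almost
everywhere.

Put $J_L(y,s)=\E[u_L(y+sZ)]-u_L(y)$, which is continuous on
$\mathbb R\times[0,\infty)$. For $L'>L$ the difference $u_{L'}-u_L$ is convex.
So $J_L$ increases with $L$, and by~\eqref{eq:adm2} its limit is at least $-1$.

We claim that $\{J_{L_0}\le-1\}$ is compact. Write $u_{L_0}=b+w$, where
$b(y)=u_\infty(\max\{y,-\sqrt{\lambda_0}\})$. The function $b$ is bounded, and
it is constant on a left and on a right half-line. The function $w$ is convex,
and it differs from $(L_0^2-\lambda_0)y^-$ by a bounded function. On the set in
question, convexity of $w$ gives $\E[b(y+sZ)]-b(y)\le-1$. This forces
$|y|\le C(1+s)$. Moreover,
\[
J_{L_0}(y,s)\ge(L_0^2-\lambda_0)\,s\,\E[(Z-|y|/s)^+]-C,
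\]
so $s$ is bounded on that set. This proves the claim.

The compact sets $\{J_L\le-1-\theta\}$ decrease with $L$ and have empty
intersection, so one of them is empty. For that $L$, convolve $u_L$ with a
smooth probability density of small support, and add a constant.
\end{proof}

Fix $0<\theta<\lambda<\kappa$ and such a function $u$. Put $a=N^{-1/3}$ and
$\Phi_n=\av{u(x_n/a)}$. Consider an $\epsilon$-reliable strategy with finite
mean. By truncating it, we may assume that $\tau$ is bounded and that the error
probability is at most $\epsilon+1/M$. No constant below depends on the
strategy.

\emph{Step 1: one measurement.} Condition on $\cF_n$ and write $q,h,\xi$ for
the quantities of the next measurement. Under $\QQ$,
$\xi\sim\mathcal N(h(q-\frac12),h)$. The coordinate $y=x_n(i)/a$ changes by
$(\one\{i\in S_{n+1}\}-q)\xi/a$.

If $i\notin S_{n+1}$, the change has mean $a^2(\frac12-q)$ and variance $qa$.
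Since $u'$ and $u''$ are bounded, the expected change of $u(y)$ is at least
$\frac{a^2}2u'(y)-C(qa+a^4)$.

If $i\in S_{n+1}$, the change is $sZ+m$, with $s=(1-q)\sqrt h/a$ and
$m=s\sqrt h\,(q-\frac12)$. The derivative of $y\mapsto\E[u(y+sZ)]$ is at most
$s^{-1}\int(u')^+\le C/s$. So for $q\le\frac12$ the shift $m\le0$ lowers this
function by at most $C\sqrt h$. For $q>\frac12$ we have $0\le m\le2a^2$, and the
shift lowers it by at most $Ca^2$. In both cases the expected change of $u(y)$
is at least $-1-\theta-C(\sqrt h+a^2)$.

Average over $i$, and use $q\sqrt h=\sqrt{qa^3}\le q\sqrt a+a^{5/2}$. This gives
\[
\E_\QQ[\Phi_{n+1}\mid\cF_n]\ge\Phi_n+\tfrac{a^2}2\av{u'(x_n/a)}
-(1+\theta+o(1))\,q-o(a^2).
\]
Uniformly in $y$, $c(ay)\ge\frac{a^2}2(\min\{y^2,L^2\}-o(1))$. Hence
\[
\tfrac{a^2}2\av{u'(x_n/a)}\ge\tfrac{a^2}2(\lambda-o(1))-\av{c(x_n)}.
\]
For $y\le-1$, convexity gives $c(ay)\ge|y|\,c(-a)\ge|y|a^2/3$. Therefore
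\begin{equation}\label{eq:ugrowth}
u(y)\le C\big(1+a^{-2}c(ay)\one\{y<0\}\big).
\end{equation}
In particular, $a^3\Phi_n\le Ca^3+Ca\av{c(x_n)}$. Since
$d_{n+1}\ge(1-a^3/2)d_n$, we conclude that for large $N$,
\begin{equation}\label{eq:onestep}
\E_\QQ[d_{n+1}\Phi_{n+1}\mid\cF_n]\ge d_n\Big(\Phi_n+\tfrac{a^2}2(\lambda-\theta)
-(1+2\theta)\big(\av{c(x_n)}+q_{n+1}\big)\Big).
\end{equation}

\emph{Step 2: the stopping time.} Let $i^*$ maximize $x_\tau$, so that
$x_\tau(i^*)\ge0$. Put
\[
\gamma=\E[G_\tau],\qquad
\Gamma=\E_\QQ\Big[\frac{d_\tau}M\sum_{i\ne i^*}c(x_\tau(i))\Big]\ge0 .
\]
Since $\sum_ix_\tau(i)=0$, the error probability is at least
\[
\E[1-\rho_\tau(i^*)]=\E_\QQ\Big[\frac{d_\tau}M\sum_{i\ne i^*}e^{x_\tau(i)}\Big]
=\gamma+\Gamma-\frac{\E[G_\tau(1+x_\tau(i^*))]}M .
\]
From $G_\tau e^{x_\tau(i^*)}\le M$ and $G_\tau\le1$ we get
$G_\tau x_\tau(i^*)\le1+\log M$. Therefore
\begin{equation}\label{eq:terminal}
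1-\gamma\ge1-\epsilon+\Gamma-\frac{3+\log M}M .
\end{equation}

By~\eqref{eq:ugrowth}, $\E_\QQ[d_\tau\Phi_\tau]\le C+CN^{2/3}\Gamma$.
Sum~\eqref{eq:onestep} over $n<\tau$ and apply Proposition~\ref{prop:id}. The
result is
\[
\E[\tau]\ge2N(1-\gamma)+\cE(\tau)
\ge(1-\gamma)\Big(2N+\frac{\lambda-\theta}{1+2\theta}N^{1/3}\Big)
-C-CN^{2/3}\Gamma .
\]
Insert~\eqref{eq:terminal}. For large $N$ the term $2N\Gamma$ absorbs
$CN^{2/3}\Gamma$, so
\[
\E[\tau]\ge(1-\epsilon)\Big(2N+\frac{\lambda-\theta}{1+2\theta}N^{1/3}\Big)
-C\log N .
\]
The lemma follows, because $\lambda<\kappa$ and $\theta$ are arbitrary. \qed

\section{Proof of Lemma~\ref{lem:policy}}\label{app:policy}

\emph{Step 1: a fixed point.} Let $\mathcal K$ be the set of Lipschitz
functions on $[0,2R]$ with $u(0)=0$ and $\lambda-y^2\le u'\le\lambda$ almost
everywhere. It is convex, and compact in the uniform norm. Extend each
$u\in\mathcal K$ by $g$ on the left and by the constant $u(2R)$ on the right.
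Let $\bar g(z)=g(\min\{z,2R\})$, and define
\[
\cM u(z)=1+\inf_{s>0}\E[u(z+sZ)],\qquad
\cT u(y)=g(y)+\inf_{z\ge y}\{\cM u(z)-\bar g(z)\},\quad0\le y\le2R .
\]
As $s\to\infty$, $\E[u(z+sZ)]\to\infty$ locally uniformly in $z$. So $\cM u$ is
continuous.

Clearly $\cT u-g$ is nondecreasing. We check that
$\cT u(y')\le\cT u(y)+\lambda(y'-y)$ for $y<y'$. A candidate $z\ge y'$ in the
infimum for $y$ is also a candidate for $y'$, and
$g(y')-g(y)\le\lambda(y'-y)$. Now let $z\in[y,y')$. Since $u(t)-\lambda t$ is
nonincreasing on $\mathbb R$, so is $\cM u(t)-\lambda t$. Thus
\[
\cT u(y')\le\cM u(y')\le\cM u(z)+\lambda(y'-z)
\le g(y)+\cM u(z)-g(z)+\lambda(y'-y).
\]

Hence $u\mapsto\cT u-\cT u(0)$ maps $\mathcal K$ into itself. It is continuous,
because $\cT$ is $1$-Lipschitz in the uniform norm. Schauder's fixed point
theorem gives $u\in\mathcal K$ and $\mu\in\mathbb R$ with $u=\cT u+\mu$ on
$[0,2R]$. Taking $y=\min\{z,2R\}$ in this equation shows that
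\begin{equation}\label{eq:sub}
u(z)\le\cM u(z)+\mu\qquad\text{for all }z\ge0 .
\end{equation}

\emph{Step 2: $\mu>0$.} Suppose that $\mu\le0$. Then~\eqref{eq:adm2} holds for
$y\ge0$. We have $u'(t)\le\lambda-(t^-)^2$ almost everywhere. So for $y<0$,
Jensen's inequality gives $\E[u'(y+sZ)]\le\lambda-y^2=u'(y)$. Thus
$\E[u(y+sZ)]-u(y)$ is nonincreasing on $y\le0$, and~\eqref{eq:adm2} holds there
too. Condition~\eqref{eq:adm1} holds because $(2R)^2\ge\lambda$. So $\lambda$ is
admissible, which contradicts $\lambda>\kappa$.

\emph{Step 3: part (a).} For $\sqrt\lambda\le y\le2R$, the function $\bar g$ is
nonincreasing on $[y,\infty)$, so $u(y)\ge\mu+1+\min u$. The minimum of $u$ is
therefore attained on $(-\infty,\sqrt\lambda]$, where
$u\ge g\ge-\frac23\lambda^{3/2}$. At $y=0$ the fixed point equation gives
$0\ge\mu+1+\min u-\frac23\lambda^{3/2}$. Hence $1+\mu\le\frac43\lambda^{3/2}$.
Part (a) now follows from~\eqref{eq:sub} and Lemma~\ref{lem:growth} with
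$K=1+\mu$.

\emph{Step 4: part (b).} Let $F$ be the compact set of $z\in[0,2R]$ at
which~\eqref{eq:sub} is an equality, and let $\varphi=u-g$. Suppose that
$[y,y']\subset[0,2R]$ does not meet $F$. The fixed point equation gives
\[
\varphi(y)=\min\Big\{\min_{y\le z\le y'}\big(\mu+\cM u(z)-g(z)\big),\
\varphi(y')\Big\}.
\]
Each term of the inner minimum exceeds $\varphi(z)\ge\varphi(y)$. So
$\varphi(y)=\varphi(y')$. Also $\varphi=0$ on $(-\infty,0]$.
Hence~\eqref{eq:wait} holds on
$I_0=\{y<R:[y,y+\eta]\cap F=\emptyset\}$.

The open sets $\{y:1+\E[u(y+sZ)]<u(y)-\mu/2\}$, $s>0$, cover $F$. Choose
$s_1,\ldots,s_J$ that give a finite subcover. For small $\eta$, these $J$ sets
also cover $(-\infty,R)\setminus I_0$. Assigning each point to one set that
contains it gives $I_1,\ldots,I_J$. \qed

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}

Fix $\lambda\in(\kappa,\lambda')$. We choose $R$ large and then $\eta$ small,
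and finally let $N\to\infty$. Constants may depend on $\lambda,R,\eta$ and $v$
unless stated otherwise.

A measurement changes each probed height by
\[
X=\frac{\xi}{a}=\frac{\sqrt h}a\Big(\zeta-\frac{\sqrt h}2\Big).
\]
Uniformly over the classes, $h=o(1)$ and $(1-o(1))s\le\sqrt h/a\le s$.

We mostly work with a \emph{reference process}, whose expectation is written
$\Et$. It is the first stage with the exits (E1) and (E2) removed, driven by
independent standard Gaussians $\zeta_n$ conditioned on $|\zeta_n|\le\log N$.
Under $\PP_0$ the $\zeta_n$ are independent standard Gaussians. So for every
nonnegative function $V$ of the first $n$ observations,
\begin{equation}\label{eq:dom}
\E[V;\tau_1>n]=\E_0\big[\av{e^{\ell_n}}V;\tau_1>n\big]
\le\Et\big[\av{e^{\ell_n}}V;\tau_1>n\big].
\end{equation}

\subsection{Deterministic Bounds}

Let $y_r$ be the vector of heights at the end of round $r$, with $y_0=0$. Let
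$L_N=(1+\log N)^{10}$.

\begin{lemma}\label{lem:det}
For large $N$, the reference process has the following properties.
\begin{enumerate}
\item[(a)] All heights are at least $-L_N$. Every location that is not under
inspection has $\ell(i)\le1$.
\item[(b)] For $r\ge1$, $\av{(1+|y_r|)\one\{y_r\notin I_0\}}=O(a)$.
\item[(c)] At all times, the top class holds $\Ot(k_*)$ locations, and
$\av{y^2\one\{2R\le y<R_*\}}=\Ot(a^{13/15})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A service lowers a height by at most $s(1+\log N)$. For $t\ge0$ we have
$t-t^{0.9}(1+\log N)\ge-L_N$, and a low service ends above $-C\log N$. This
proves the first claim. A completed inspection lowers $\ell(i)$. Any other
service ends at a height of at most $2R_*$, where $\ell(i)\le2aR_*\le1$.

(b) Let $k_m=\Theta(a^{-2}R_m^{-1.8})$ be the pool size of the class that starts
at $R_m$. At the end of a round, each class holds fewer locations than its pool
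size. Since $M=\Theta(a^{-3})$, the low and dyadic classes contribute $O(a)$.
By (a), all heights are then $O(a^{-1}\log N)$. So the top class contributes
$\Ot(a^{6/5})$.

(c) We claim that, for $2R\le R_m\le R_*$, the number of heights that are at
least $R_m$ is always $\Ot(k_m)$. At the start of a round this number is at most
$\sum_{m'\ge m-1}k_{m'}=O(k_m)$. Within a round it can grow only when a class
below $R_m$ is served. No class from $R_m$ upward is ready at that moment, so
the number is $O(k_m)$ just before the service.

The served pool can reach $R_m$ only in two cases. Either it is dyadic, from a
class with $R_{m'}(2+\log N)\ge R_m$, or it is low and $R_m\le C\log N$. In both
cases its size is $\Ot(k_m)$. This proves the claim. Finally,
$\sum_mk_mR_m^2/M=O(aR_*^{1/5})=O(a^{13/15})$.
\end{proof}

\subsection{One Location}

Consider a single height that receives the services of the reference process,
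without delay, until it enters $I_0$. Let $\nu(y)$ be the expected number of low
and dyadic services it receives when started from $y$. Let
$\cX=I_0\cap[-L_N,\infty)$. Let $\cP$ be the Markov kernel on $\cX$ that adds
$\eta$ and then applies services until the height is in $I_0$. Define on $\cX$
\[
f_1(y)=y^2,\qquad f_2(y)=\one\{y+\eta\notin I_0\},\qquad f_3(y)=\nu(y+\eta).
\]
Functions on $\cX$ are extended by zero. Note that $f_2\le f_3$.

\begin{lemma}\label{lem:one}
The parameters $R$ and $\eta$, and a number $\lambda''<\lambda'$, can be chosen
so that the following hold for large $N$.
\begin{enumerate}
\item[(a)] $\nu(y)\le C(1+|y|)$.
\item[(b)] $\cP$ has an invariant law $\pi$. For some $t_N=\Ot(1)$, every
$\cP^{t_N}(y,\cdot)$ is within $1/N$ of $\pi$ in total variation.
\item[(c)] $\eta\,\pi(f_1)+4R^2\eta\,\pi(f_2)+\pi(f_3)\le\eta\lambda''$.
\end{enumerate}
\end{lemma}

\begin{proof}
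Let $\psi(y)=\sqrt y$ for $y\ge R$, continued to the left by its tangent line.
It is concave and increasing, with slope at most $R^{-1/2}$. Let $U=u+\psi+C$,
with $u$ from Lemma~\ref{lem:policy} and $C$ chosen so that $U\ge0$. We claim
that each low or dyadic service lowers $U$ by at least $1$ in expectation, and
that an inspection does not raise it.

In a low class, $\Et[u(y+X)]\to\E[u(y+s_jZ)]$ uniformly in $y\in[-1,R]$. Also
$\Et[\psi(y+X)]\le\psi(y)$, since $\Et[X]<0$. So the claim follows
from~\eqref{eq:kick}.

In a dyadic class, $X\in[s/2,s]$ with probability bounded below, and
$(y/2)^{0.9}\le s\le y^{0.9}$. On this event, $\psi(y+X)$ lies below the tangent
to $\psi$ at $y$ by at least a constant times $s^2y^{-3/2}$. Hence
$\Et[\psi(y+X)]\le\psi(y)-c_1R^{0.3}$, with an absolute constant $c_1>0$. By
Lemma~\ref{lem:policy}(a),
\[
\Et[u(y+X)]-u(y)\le2C_\lambda R^{0.2}+\tfrac13\Et\big[((y+X)^-)^3\big].
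\]
The last term is bounded by an absolute constant, because
$X\ge-y^{0.9}(|\zeta|+1)$. So the claim holds once $R$ is large in terms of
$\lambda$.

An inspection lowers the height and leaves it above $2R$, where $U$ is
increasing. This completes the proof of the claim.

Successive inspections have independent, identically distributed, positive
descents, so every visit to the top class ends. By the claim, the height
therefore enters $I_0$ almost surely, at a point $y^\circ$ with
\[
\nu(y)+\Et[U(y^\circ)]\le U(y).
\]
This proves (a), since $\nu=0$ below $-1$. Apply the last display at $y+\eta$.
Using~\eqref{eq:wait} and
$\int_y^{y+\eta}t^2\,dt\ge\eta((1-\eta)y^2-\eta)$, we obtain
\begin{equation}\label{eq:drift}
\cP U+(1-\eta)\eta f_1+f_3\le U+\eta(\lambda+R^{-1/2}+\eta)\qquad\text{on }\cX .
\end{equation}

For (b), run two independent copies of the chain. By~\eqref{eq:drift}, there is
a constant $K$ such that the sum of their values of $U$ has drift at most $-1$
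outside $[-K,K]^2$. So they reach this square within $4\sup_\cX U=\Ot(1)$ steps,
with probability at least $\frac12$.

Let $t_1=\lceil(K+R)/\eta\rceil$. From any $y\in\cX\cap[-K,K]$, the first
service occurs at a deterministic step $t\le t_1$, at a height in $[-1,R+1)$.
Its outcome has a density that is bounded below on $[-2-t_1\eta,-1)$, uniformly
in large $N$. If the outcome lies in $[-2,-1)-(t_1-t)\eta$, the chain is in
$[-2,-1)$ at step $t_1$, with no further service. So $\cP^{t_1}(y,\cdot)$
dominates $p$ times the uniform law on $[-2,-1)$, for a constant $p>0$.

Any two copies can thus be coupled within $\Ot(1)$ steps, with probability at
least $p/2$. The corresponding power of $\cP$ contracts total variation by the
factor $1-p/2$. This gives $\pi$, and $O(\log N)$ repetitions give (b).

Finally, integrate~\eqref{eq:drift} against $\pi$. Since $f_2\le f_3$, part (c)
holds with
\[
\lambda''=(\lambda+R^{-1/2}+\eta)\max\{(1-\eta)^{-1},\,1+4R^2\eta\}.
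\]
This is less than $\lambda'$ if $R$ is large and then $\eta$ is small.
\end{proof}

\subsection{All Locations}

Sums written $\sum_{n\in r}$ run over the measurements of round $r$. In such
sums, $y$ denotes the heights just before the measurement. Put
\[
D_r=\sum_{n\in r}\frac{a^2}2,\qquad K_r=\sum_{n\in r}q_n,\qquad
A_r=K_r+\sum_{n\in r}\frac{a^2}2\av{y^2\one\{y<R_*\}} .
\]

\begin{lemma}\label{lem:round}
Uniformly in $r$, $\Et[D_r]=\Ot(1)$ and $\Et[A_r]=\Ot(1)$. Uniformly in
$r\ge t_N+2$, $\Et[A_r]\le\eta\lambda''+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the length of a round.} By~\eqref{eq:qh}, a measurement changes
$\av{y}$ by $\sqrt{aq_n}\,\zeta_n-a^2/2$. By Lemma~\ref{lem:det},
$\av{y}\ge-L_N$ at all times, and $|\av{y_{r-1}}|=\Ot(1)$. Optional stopping
shows that the round ends, and that $\Et[D_r]=\Ot(1)$. Moreover,
\begin{equation}\label{eq:length}
D_r=\eta+\av{y_{r-1}}-\av{y_r}+\sum_{n\in r}\sqrt{aq_n}\,\zeta_n .
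\end{equation}
The last sum has mean zero and second moment at most $a\Et[K_r]$.

Inspections contribute at most $2a^{-2}\Et[D_r]\,k_*/M=\Ot(a^{1/5})$ to
$\Et[K_r]$. For the other services, note that each location of a served pool
moves according to the one-location law. So $\av{\nu(y)}$ plus the running sum
of their $q_n$ is a nonnegative martingale along the services of the round.
With Lemmas~\ref{lem:det}(b) and~\ref{lem:one}(a), this gives
\begin{equation}\label{eq:Kr}
\Et[K_r]\le\Et\big[\av{f_3(y_{r-1})}\big]+\Ot(a^{1/5}),\qquad r\ge2,
\end{equation}
and $\Et[K_r]=O(1)$ for all $r\ge1$. Hence $\Et[D_r^2]=\Ot(1)$.
By Lemma~\ref{lem:det}, $\av{y^2\one\{y<R_*\}}=\Ot(1)$ at all times. So
$\Et[A_r]=\Ot(1)$.

\emph{Step 2: a law of large numbers.} Let $f$ be a function on $\cX$ with
$|f|\le1$. Let $\hat f(y)=\Et[f(y^\circ)]$, where $y^\circ$ is the entrance
point into $I_0$ from $y$. Along the services of round $r\ge2$, the average
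$\av{\hat f(y)}$ is a bounded martingale. A service with pool size $k$ changes
it by at most $2k/M=O(a)$. So its total increment has second moment
$O(a)\,\Et[K_r]=O(a)$.

By Lemma~\ref{lem:det}(b), this martingale starts at
$\av{\cP f(y_{r-1})}+O(a)$ and ends at $\av{f(y_r)}+O(a)$. Therefore
\[
\big\|\av{f(y_r)}-\av{\cP f(y_{r-1})}\big\|_{L^2}=O(\sqrt a),
\]
uniformly in $f$. Iterate this $t_N$ times and use Lemma~\ref{lem:one}(b). For
every $f$ with $\sup|f|=\Ot(1)$, we get
\begin{equation}\label{eq:lln}
\big\|\av{f(y_r)}-\pi(f)\big\|_{L^2}=\Ot(\sqrt a),\qquad r\ge t_N+1 .
\end{equation}

\emph{Step 3: the cost of a round.} Let $r\ge t_N+2$. Apply~\eqref{eq:lln} to
$f(y)=y$, and use Lemma~\ref{lem:det}(b) and~\eqref{eq:length}. This gives
$\Et[D_r]=\eta+\Ot(\sqrt a)$.

A location in $I_0$ does not move for the rest of the round. So a location
outside $I_0$ has been outside since the round began. By
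Lemma~\ref{lem:det}(b) and (c), throughout round $r$,
\[
\av{y^2\one\{y<R_*\}}\le\av{f_1(y_r)}+4R^2\av{f_2(y_{r-1})}+\Ot(a^{13/15}).
\]
By~\eqref{eq:lln}, the right side is within $\Ot(\sqrt a)$ in $L^2$ of the
constant $\pi(f_1)+4R^2\pi(f_2)$. The Cauchy--Schwarz inequality,
\eqref{eq:Kr} and~\eqref{eq:lln} now give
\[
\Et[A_r]\le\eta\,\pi(f_1)+4R^2\eta\,\pi(f_2)+\pi(f_3)+\Ot(a^{1/5}).
\]
Lemma~\ref{lem:one}(c) completes the proof.
\end{proof}

\subsection{Search Time and Error Probability}

Suppose that $\tau_1>n$ and that measurement $n+1$ belongs to round $r$. Then
$\ell_n=ay-ar\eta$. Since $e^{a\av y}\ge1+a\av y$,
\begin{align}
\av{e^{\ell_n}}\big(1-G_n+G_nq_{n+1}\big)
&=\av{e^{\ell_n}}-e^{\av{\ell_n}}+e^{\av{\ell_n}}q_{n+1}\nonumber\\
&\le e^{-ar\eta}\big(\av{c(ay)}+e^{a\av y}q_{n+1}\big).\label{eq:split}
\end{align}
Outside the top class, $|ay|=o(1)$, so $c(ay)\le(1+o(1))a^2y^2/2$. The top class
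holds $\Ot(k_*)$ locations, and each has $ay=O(\log N)$ because (E1) has not
occurred. Hence $e^{a\av y}\le1+o(1)$.

A top location $i$ contributes at most $e^{\ell_n(i)}/M$ to
$e^{-ar\eta}\av{c(ay)}$. By Lemma~\ref{lem:det}, the top locations that are not
under inspection contribute $\Ot(k_*/M)$ in total. Those under inspection
contribute at most $\av{e^{\ell_n}}$ times their posterior probability.

Let $\tau_W$ count the inspection measurements, up to time $\tau_1$, that probe
the target. By Lemma~\ref{lem:round}, the reference process takes $\Ot(N)$
measurements on average. So~\eqref{eq:dom} and~\eqref{eq:split} give, for every
$n$,
\[
\cE(\min\{\tau_1,n\})\le(1+o(1))\sum_re^{-ar\eta}\,\Et[A_r]+\Ot(k_*)+\E[\tau_W].
\]

Given $W$, the increments $\xi$ counted by $\tau_W$ are successive steps of a
Gaussian random walk, with mean $1/(2vk_*)$ and variance $1/(vk_*)$. Completed
inspections have negative sums. So $\tau_W$ is at most the first passage time
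of this walk over $3\log N$, and $\E[\tau_W]=O(k_*\log N)$.

Now use $\sum_{r\ge1}e^{-ar\eta}\le1/(a\eta)$, Lemma~\ref{lem:round} and
$k_*=\Theta(N^{4/15})$. The excess is at most $(\lambda''+o(1))N^{1/3}$.
By~\eqref{eq:id} and monotone convergence,
\[
\E[\tau_1]\le2N+(\lambda''+o(1))N^{1/3}.
\]
The second stage adds $O(k_*\log N)$ measurements. This proves the bound on
$\E[\tau]$.

An error can arise in four ways.
\begin{itemize}
\item Exit (E2) has probability at most $2e^{-(\log N-1)^2/2}\,\E[\tau_1]$.
\item In an inspection that does not probe $W$, the exponential of the sum is a
martingale of mean one. So it triggers (E1) with probability at most $N^{-3}$.
The total probability of this is at most $N^{-3}\E[\tau_1]$.
\item At the end of the last round, $\av{e^\ell}=O(1/N+k_*/M)$, by
Lemma~\ref{lem:det}(a). Since $\av{e^\ell}=d\PP/d\PP_0$, exit (E3) has
probability $O(N^{-11/15})$.
\item If the second stage includes $W$, it errs with probability at most
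$k_*N^{-2}$.
\end{itemize}
So the error probability is $\epsilon'=O(N^{-11/15})$. For the last claim of the
lemma, run the strategy with probability $(1-\epsilon)/(1-\epsilon')$, and
otherwise guess at time zero. \qed

\section{Proof of Theorem~\ref{thm:sort}}\label{app:sort}

Write $\tau=\tau_\beta$. For $n<\tau$, let $S=S_{n+1}$, $k=|S|$, $h=h_{n+1}$ and
$p=\sum_{i\in S}\rho_n(i)$. Let $\phi_0$ and $\phi_1$ be the densities of the
next observation when $W\notin S$ and $W\in S$, and let
$\bar\phi=(1-p)\phi_0+p\phi_1$.

Comparing $k$ with $k\pm1$ shows that $|p-\beta|\le p/(2k)$, unless $k=1$ and
$\beta<p<1-\epsilon$. In all cases,
\begin{equation}\label{eq:mass}
|p-\beta|\le\frac1k=vh,\qquad
\frac{2\beta}3\le p\le\max\Big\{\frac23,\,1-\epsilon\Big\}.
\end{equation}

\emph{Step 1: a potential that counts misses.} Define
\[
\chi(x,x')=\min\{x,x'\}\Big(2+\Big|\log\frac x{x'}\Big|\Big),\qquad
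V_n=\sum_{i\ne j}\chi\big(\rho_n(i),\rho_n(j)\big),
\]
where the sum is over ordered pairs. Then $V_0=2(M-1)$. The function $\chi$ is
symmetric, homogeneous of degree one and twice continuously differentiable in
$x$, with $x^2\partial_x^2\chi=-\min\{x,x'\}$.

By homogeneity, a pair that $S$ does not separate has zero expected change. Let
$i\in S$ and $j\notin S$. The conditional mean of their term after the
measurement is
\[
\int\chi\big(\rho_n(i)\phi_1,\rho_n(j)\phi_0\big)
=\E\big[\chi\big(\rho_n(i)e^{X_h},\rho_n(j)\big)\big],
\]
where $X_t$ is a Brownian motion with drift $-\frac12$ and only $X$ is averaged.
It\^o's formula gives
\[
V_n-\E[V_{n+1}\mid\cF_n]=\sum_{i\in S,\,j\notin S}\int_0^h
\E\big[\min\{\rho_n(i)e^{X_t},\rho_n(j)\}\big]\,dt .
\]
Sorting ensures that $\rho_n(i)\ge\rho_n(j)$. Also
$\E[\min\{e^{X_t},1\}]=2\PP(Z>\sqrt t/2)\ge1-\sqrt t$. So each integrand lies
between $(1-\sqrt h)\rho_n(j)$ and $\rho_n(j)$. Since $vhk=1$,
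\begin{equation}\label{eq:miss}
v\big(V_n-\E[V_{n+1}\mid\cF_n]\big)=1-p+O(\sqrt h)=1-\beta+O(\sqrt h).
\end{equation}

\emph{Step 2: the total precision is logarithmic.} Let $H_n=\sum_{m\le n}h_m$
and $\Psi_n=\sum_i\sqrt{\rho_n(i)}\in[1,\sqrt M]$. By~\eqref{eq:mass} and
$h\le1/v$, the total variation distance of $\bar\phi$ from each of $\phi_0$ and
$\phi_1$ is at least a constant times $\sqrt h$. Hence
$\int\sqrt{\phi_b\bar\phi}\le e^{-c_2h}$ for $b=0,1$ and some constant $c_2>0$.

The conditional mean of $\sqrt{\rho_{n+1}(i)}$ is
$\sqrt{\rho_n(i)}\int\sqrt{\phi_b\bar\phi}$, with $b=\one\{i\in S\}$. So
$\Psi_ne^{c_2H_n}$, stopped at $\tau$, is a supermartingale. Since
$H_n\ge n/N$, it follows that $\tau$ is finite, and that
\begin{equation}\label{eq:super}
\E\big[\Psi_\tau e^{c_2H_\tau}\big]\le\sqrt M,\qquad\E[H_\tau]=O(\log N),
\qquad\E[\tau]=O(N\log N).
\end{equation}
By the Cauchy--Schwarz inequality,
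$\E\sum_{n\le\tau}\sqrt{h_n}=O(\sqrt N\log N)$. Also
$\chi(x,x')\le2\sqrt{xx'}$, so $0\le V_n\le2\Psi_n^2\le2M$.
Summing~\eqref{eq:miss} gives
\begin{equation}\label{eq:sortsum}
(1-\beta)\E[\tau]=2N-v\,\E[V_\tau]+O(\sqrt N\log N).
\end{equation}

\emph{Step 3: the terminal potential is negligible.} Let $t=\sqrt{\log M}$.
By~\eqref{eq:super},
\[
\E[V_\tau]\le2Me^{-c_2t}+2M\,\PP(H_\tau\le t).
\]
A measurement lowers the entropy of the posterior by at most $h/2$ in
expectation. Stop at $\tau$ or when $H_n$ first exceeds $t$, whichever is
earlier. The total entropy drop from $\log M$ is then nonnegative, and its mean
is at most $(t+1/v)/2$. On $\{H_\tau\le t\}$ it is at least
$(1-\epsilon)\log M-\log2$. So $\PP(H_\tau\le t)\to0$ and $\E[V_\tau]=o(M)$. The
theorem follows from~\eqref{eq:sortsum}. \qed

\section{Proof of Theorem~\ref{thm:signed}}\label{app:signed}

For a signed vector $\mathbf S$, let $h=1/(N\av{\mathbf S^2})$. A measurement
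adds $h(\mathbf S(i)Y-\mathbf S(i)^2/2)$ to $\ell(i)$. Let $Y$ have mean
$\av{\mathbf S}$ under $\QQ$. The increment of $\log(d\QQ/d\PP_0)$ then exceeds
that of $\av\ell$ by
\[
\frac h2\big(\av{\mathbf S^2}-\av{\mathbf S}^2\big)=\frac{1-\hat q}{2N},
\qquad\hat q=\frac{\av{\mathbf S}^2}{\av{\mathbf S^2}}\in[0,1].
\]
So Proposition~\ref{prop:id} holds with $\hat q$ in place of $q$, and
\eqref{eq:terminal} is unchanged. The excess is nonnegative, so
$T^\pm_\epsilon(B)\ge2(1-\epsilon)N-O(\log N)$.

For the upper bound, fix $\vartheta\in(0,1)$. Run the strategy of
Section~\ref{sec:ach} with $a=\vartheta N^{-1/3}$. In each low or dyadic
service, give weight $-1$ to half of the pool, whose size is even. Leave the
inspections unsigned.

Since $\zeta$ is symmetric in the reference process, each served location has
the same law as in an unsigned service. The proofs in Appendix~\ref{app:ach}
use the joint law within a low or dyadic pool only in~\eqref{eq:length}. They
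therefore apply, with constants depending on $\vartheta$, after two changes.

First, $\av y$ now has drift $-1/(2Na)=-\vartheta^{-3}a^2/2$ per measurement. So
the left side of~\eqref{eq:length} becomes $\vartheta^{-3}D_r$. The last sum
there runs over inspection measurements only, and gains the factor
$\vartheta^{-3/2}$. Hence $\Et[D_r]=\vartheta^3\eta+\Ot(\sqrt a)$ for
$r\ge t_N+2$.

Second, $\hat q=0$ outside inspections. So the term $K_r$ in $A_r$ is replaced
by its inspection part, whose mean is $\Ot(a^{1/5})$.

Lemma~\ref{lem:round} now gives $\Et[A_r]\le\vartheta^3\eta\lambda''+o(1)$,
where $\lambda''$ does not depend on $\vartheta$. The excess is thus at most
$(\vartheta^2\lambda''+o(1))N^{1/3}$, and the error bounds are unchanged. Since
$\vartheta$ is arbitrary, the first claim follows. The second follows from
Theorem~\ref{thm:main}. \qed

\end{document}
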